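# Quasi-Polynomial Memory Bounds for Minimal Multiple Generalization in Systems with Least Generalizations and Refinement Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The least generalization of a sample summarizes it well enough that a learner can forget the examples. We ask how much must be remembered when the learner generalizes by up to $k$ descriptions. We consider efficient generalization systems that have least generalizations and an efficient, subsumption complete refinement operator. Let $k\ge2$ be fixed, and let $n$ bound the length of an example.

We show that every sample can be reduced to $n^{O(\log n)}$ examples without changing its coverings by $k$ descriptions. Under compactness, this gives consistent and conservative inference with memory and update time $n^{O(\log n)}$.

No polynomial bound is possible. We construct a compact system of this kind on which every consistent deterministic learner needs $n^{\Omega(\log n/\log\log n)}$ bits of memory. For $k\ge3$, the bound also holds for inconsistent learners. If the basic operations of the system may be supplied by an oracle, the lower bound rises to $n^{\Omega(\log n)}$ and matches the upper bound.

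## 1 Introduction

Arimura, Shinohara and Otsuki [ASO93] gave a general method for inferring unions of at most $k$ concepts from positive data. Their machine guesses a $k$-minimal multiple generalization ($k$-mmg) of the examples seen so far. If the class is compact and has an efficient, subsumption complete refinement operator, the guess is computed in time polynomial in the *total* length of these examples. The machine therefore stores its whole input.

For $k=1$, least generalizations [Plo70, Rey70] make this storage unnecessary. The current guess and the new example determine the next guess, so memory polynomial in the length $n$ of a *single* example suffices. One might expect the same for every fixed $k$. For instance, a union of $k$ Boolean monomials is a $k$-CNF formula [PV88], so there a sample is summarized by $n^{O(k)}$ clauses.

In this paper, we determine how far the method can be improved in this direction. We fix $k\ge2$ and consider efficient systems with least generalizations and a refinement operator as above.

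1. Every sample has a subsample of $n^{O(\log n)}$ examples with the same coverings by $k$ descriptions. For compact systems, the memory and the update time can both be made $n^{O(\log n)}$, however many examples have been read.
2. There is a compact system on which every consistent deterministic learner needs $n^{\Omega(\log n/\log\log n)}$ bits. For $k\ge3$, consistency need not be assumed.
3. Relative to an oracle, there is a compact system for which this lower bound is $n^{\Omega(\log n)}$. The upper bound holds relative to every oracle.

The same bounds hold for the number of random examples needed to learn a union approximately from positive examples alone. The lower bounds use no complexity assumption, and they allow unlimited time and arbitrary hypotheses. Their systems are constructed for the purpose. They limit the general method, and say nothing about the two particular pattern classes of [ASO93].

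The closest earlier results concern elasticity. Wright [Wri89, MSW91] proved by Ramsey's theorem that bounded unions preserve finite elasticity. Akama [Aka11] made this quantitative. His bound is a Ramsey number, which is exponential in the length of the chains of the underlying system. We show that a refinement operator lowers it to a quasi-polynomial. Restrictions on long-term memory are studied in [FKS95, CJLZ99], and learning from random positive examples in [Nat87].

Section 2 fixes the definitions. Section 3 gives the algorithm that reduces samples. In Section 4, we build generalization systems from colored trees. Sections 5 and 6 supply the trees for the two lower bounds.

## 2 Generalization systems and inference machines

Logarithms are to base 2. Constants in asymptotic notation may depend on $k$ and on the system.

Following [ASO93], a *generalization system* $\mathcal C$ is given by a recursively enumerable set $D$ of strings, called *descriptions*, and a partial order $\le$ on $D$ with a greatest element $\top$. The minimal elements are the *examples*, and $L(p)$ is the set of examples $w\le p$. A *sample* is a finite set of examples. The system is *efficient* if the following hold.

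- The relation $\le$ is decidable in polynomial time.
- There is a computable function $size:D\to\mathbb N$ such that $p<q$ implies $size(p)>size(q)$, and each of $size(p)$ and $|p|$ is polynomially bounded in the other. (This is the form of monotonicity used in Theorem 13 of [ASO93].)
- A minimal common generalization of a nonempty sample is computable in polynomial time.

A *refinement operator* assigns to each $p$ a finite set $\rho(p)$ of descriptions strictly below $p$. It is *efficient* if it is computable in polynomial time. It is *subsumption complete* if every $q<p$ satisfies $q\le q'$ for some $q'\in\rho(p)$. By the condition on size, this is equivalent to $q$ being reachable from $p$ by steps of $\rho$.

**Definition 1** An *lg-system* is an efficient generalization system that has an efficient, subsumption complete refinement operator, and in which every nonempty sample $S$ has a least common generalization $\mathrm{lg}(S)$.

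First-order terms over a finite signature are the standard instance. For convenience we put $\mathrm{lg}(\emptyset)=\bot$, a formal symbol with $L(\bot)=\emptyset$.

Let $D^k$ consist of the sets of at most $k$ descriptions. For $P\in D^k$, put $L(P)=\bigcup_{p\in P}L(p)$, and let $\mathcal C^k$ be the class of these languages. We say that $P$ *covers* $S$, or is a *$k$-covering* of $S$, if $S\subseteq L(P)$. Write $P\sqsubseteq Q$ if each member of $P$ is below or equal to a member of $Q$. A *$k$-mmg* of $S$ is a $\sqsubseteq$-minimal $k$-covering whose members are pairwise incomparable.

**Condition 1 ($k$-compactness)** If $L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$, then $p\le q_i$ for some $i$.

This combines Conditions 1 and 2 of [ASO93].

**Definition 2** A member $w$ of a sequence of examples is *essential* if some $P\in D^k$ covers all the predecessors of $w$, but not $w$.

Any subsequence that includes all essential members has the same $k$-coverings as the whole sequence. Indeed, the first member that a given $P$ fails to cover is essential.

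**Lemma 1 ([ASO93, Lemma 4 and Theorems 5, 8, 13], [Wri89])** *Let $\mathcal C$ be a $k$-compact lg-system. A $k$-mmg of a sample $S$ is computable in time polynomial in the total length of $S$. Its language is minimal among the members of $\mathcal C^k$ that include $S$. Moreover, $\mathcal C^k$ has finite elasticity, that is, no sequence has infinitely many essential members.*

A *text* for a nonempty language is an infinite sequence that lists exactly its members. An *inference machine* reads one example at a time. It keeps a binary string as its state, and the next state is a function of the current state and the new example. Its guess is a function of the state.

The machine *identifies* $\mathcal C^k$ if its guesses converge to a correct one on every text for a language of $\mathcal C^k$. It is *consistent* if every guess contains all the examples read. It is *conservative* if it changes a guess only when an example contradicts it. Its *memory at length $n$* is the supremum of the lengths of the states reached on examples of length at most $n$. In our lower bounds, guesses may name arbitrary sets, and the two functions need not be computable.

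We also use a statistical model. Let $\mu^+$ and $\mu^-$ be unknown distributions on examples of length at most $n$, supported inside and outside an unknown language of $\mathcal C^k$, respectively. A possibly randomized rule receives $s$ independent draws from $\mu^+$. With probability at least $1/2$, it must output a set of $\mu^+$-measure at least $3/4$ and $\mu^-$-measure at most $1/4$. The least $s$ for which some rule always meets this requirement is the *positive sample complexity at length $n$*.

## 3 Quasi-polynomial reduction of samples

In this section, $\mathcal C$ is an lg-system, $k\ge2$, and all examples have length at most $n$. Every generalization of such an example has size and length polynomial in $n$. Hence there are polynomials $h=h(n)\ge2$ and $b=b(n)$ with two properties:

- A chain of generalizations of an example has at most $h$ members.
- Each such generalization $p$ has $|\rho(p)|\le b$.

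We first use $\rho$ to find a few large pieces of a sample, one of which every covering must keep together.

**Lemma 2** *Let $1\le j\le k$, and let $J$ be a nonempty sample. One can compute in polynomial time a family $R_j(J)$ of at most $(b+1)^{j-1}$ subsets of $J$, each with at least $|J|/h^{j-1}$ members, that has the following property. Whenever $p_1,\dots,p_j$ together cover $J$, some $L(p_c)$ includes a member of $R_j(J)$.*

*Proof.* Put $R_1(J)=\{J\}$. For $j>1$, start with $Y=J$. As long as some $q\in\rho(\mathrm{lg}(Y))$ satisfies $|Y-L(q)|<|J|/h$, replace $Y$ by $Y\cap L(q)$.

The set $Y$ stays nonempty during the first $h$ replacements, and each of them strictly lowers $\mathrm{lg}(Y)$. So $h$ replacements would give a chain of $h+1$ generalizations of one example. Thus there are at most $h-1$ replacements, and the final set satisfies $|Y|\ge|J|/h$. Define
$$R_j(J)=\{Y\}\cup\bigcup_{q\in\rho(\mathrm{lg}(Y))}R_{j-1}(Y-L(q)).$$
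Every set $Y-L(q)$ here has at least $|J|/h$ members. The bounds on number and size follow by induction.

Suppose that $p_1,\dots,p_j$ cover $J$, and choose $c$ such that $L(p_c)$ meets $Y$. If $Y\subseteq L(p_c)$, we are done. Otherwise $\mathrm{lg}(Y\cap L(p_c))<\mathrm{lg}(Y)$. By completeness, $Y\cap L(p_c)\subseteq L(q)$ for some $q\in\rho(\mathrm{lg}(Y))$. The other $j-1$ descriptions then cover $Y-L(q)$, and induction applies. □

Put
$$B=(b+1)^{k-1},\qquad \delta=h^{-(k-1)},\qquad \Lambda=8kB/\delta .$$
Let $S$ be a sequence of distinct examples. Its subsets inherit its order. Our algorithm either discards inessential examples or builds long chains. The way it joins chains is adapted from the method of Erdős and Hajnal [EH89] for building cliques out of homogeneous pairs.

A *context* is a tuple $F=(F_1,\dots,F_k)$ of subsets of $S$. We write $F[c,Y]$ for the context in which $F_c$ is replaced by $F_c\cup Y$. A member $w$ of $S$ is *$F$-essential* if there are $p_1,\dots,p_k\in D\cup\{\bot\}$, with $F_c\subseteq L(p_c)$ for all $c$, that cover all predecessors of $w$ in $S$ but not $w$.

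A sequence $x_1,\dots,x_g$ is *free over* $Y$ if
$$x_i\notin L(\mathrm{lg}(Y\cup\{x_1,\dots,x_{i-1}\}))\quad\text{for all } i.$$
In that case the descriptions $\mathrm{lg}(Y\cup\{x_1,\dots,x_i\})$ form a strict chain above $x_1$, so $g\le h$.

An *$r$-certificate for $(F,J)$* consists of $k$ sequences of members of $J$, the $c$-th free over $F_c$, whose lengths have product at least $2^r$. Given two certificates $\sigma$ and $\tau$, their *merge at $c$* has the concatenation $\sigma_c\tau_c$ in position $c$. In every other position it has the longer of the two sequences.

**Algorithm 1:** Discarding examples that are not $F$-essential.

```
procedure SIEVE(r, F, J)
begin
 1  if r = 0 then
 2     if some w in J is outside every L(lg(F_c))
 3        then return the certificate ((w), ..., (w))
 4        else return the empty set;
 5  while |J| > Λ^r do
 6     let J1 be the first ⌈|J|/2⌉ members of J, and J2 the rest;
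 7     for each Y in R_k(J1) and each c in {1, ..., k} do
 8        T(c,Y) := SIEVE(r−1, F[c,Y], J2);
 9     if every T(c,Y) is a set then
10        J := J1 ∪ (the union of all T(c,Y))
11     else
12        choose c, Y such that τ = T(c,Y) is a certificate;
13        σ := SIEVE(r−1, F, Y);
14        if σ is a set then J := (J − Y) ∪ σ
15        else return the merge of σ and τ at c;
16  end while;
17  return J;
end;
```

**Theorem 3** *Let $\mathcal C$ be an lg-system and $k\ge2$. Given a sequence $S$ of $N$ distinct examples of length at most $n$, one can compute a subsequence that includes all essential members and has at most*
$$E(n)=\Lambda^{k\log h+1}=n^{O(\log n)}$$
*members. The computation takes time $n^{O(\log n)}N^{O(1)}$.*

*Proof.* We prove the following by induction on $r$.

*Claim.* $\mathrm{SIEVE}(r,F,J)$ returns either an $r$-certificate for $(F,J)$, or a subset of $J$ of size at most $\Lambda^r$ that includes all $F$-essential members of $J$. Each completed pass through the loop deletes at least $\delta|J|/4$ members.

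An $F$-essential example lies outside every $L(\mathrm{lg}(F_c))$. This settles $r=0$. For $r>0$, consider the three outcomes of a pass.

At Line 10, let $w\in J_2$ be $F$-essential, with witnesses $p_1,\dots,p_k$. These cover $J_1$. By Lemma 2, $w$ is $F[c,Y]$-essential for some $c$ and $Y\in R_k(J_1)$, so it is kept. At most $kB\Lambda^{r-1}\le|J|/8$ members of $J_2$ are kept, whereas $|J_2|\ge3|J|/8$. So at least $|J|/4$ members are deleted.

At Line 14, no $F$-essential member is deleted, by induction. We have $|Y|\ge\delta|J|/2$ and $|\sigma|\le\Lambda^{r-1}\le\delta|J|/8$. So at least $\delta|J|/4$ members are deleted.

At Line 15, $\sigma_c$ lies in $Y$ and is free over $F_c$, and $\tau_c$ is free over $F_c\cup Y$. Hence $\sigma_c\tau_c$ is free over $F_c$. The product of the lengths in the merge is
$$(|\sigma_c|+|\tau_c|)\prod_{i\ne c}\max(|\sigma_i|,|\tau_i|)\ \ge\ \prod_i|\sigma_i|+\prod_i|\tau_i|\ \ge\ 2^r .$$
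This proves the claim.

Now call SIEVE with $r=\lfloor k\log h\rfloor+1$, $F=(\emptyset,\dots,\emptyset)$ and $J=S$. Since $2^r>h^k$, no $r$-certificate exists. Hence the required subsequence is returned.

The examples are distinct, so $\log N=O(n)$. Each call therefore makes $O(n/\delta)$ passes, with at most $kB+1$ recursive calls in each. The recursion has depth $O(\log n)$, which gives the time bound. □

**Corollary 4** *Let $\mathcal C$ be an lg-system and $k\ge2$.*

1. *If $\mathcal C$ is $k$-compact, then $\mathcal C^k$ is identified by a consistent and conservative machine with guesses in $D^k$ whose memory and update time are $n^{O(\log n)}$. Here $n$ is the length of the longest example read.*
2. *The positive sample complexity of $\mathcal C^k$ at length $n$ is $n^{O(\log n)}$.*

*Proof.* For 1, the machine stores a sequence $T$ and a guess $P$, both initially empty. It appends each new example $w$ to $T$, unless $w$ is already there, and reduces $T$ by Theorem 3. If $w\notin L(P)$, it replaces $P$ by a $k$-mmg of $T$.

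By induction, $T$ has the same $k$-coverings as the whole input. So the machine is consistent and conservative. Each member of a $k$-mmg covers an example, and thus has length polynomial in $n$. The resource bounds follow from Lemma 1 and Theorem 3.

The guess changes only at essential members of the text, hence finitely often. The last guess includes the target language. It is also minimal among the languages that include some subset of the target. So it equals the target.

For 2, output the intersection of all languages of $\mathcal C^k$ that include the sample. This set has $\mu^-$-measure zero. Let $\varepsilon_i$ be the expected $\mu^+$-measure that it misses after $i$ draws. Then $\varepsilon_i$ is nonincreasing, and it equals the probability that draw $i+1$ is essential. Theorem 3 gives $\sum_i\varepsilon_i\le E(n)$, so $\varepsilon_s\le E(n)/(s+1)$. By Markov's inequality, $\lceil 8E(n)\rceil$ draws suffice. □

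## 4 Generalization systems from colored trees

All our lower bounds come from the following kind of sample.

**Definition 3** A sample $W$ is *independent* if for each $w\in W$, some $P_w\in D^2$ covers $W-\{w\}$ but not $w$.

**Lemma 5** *Let $k\ge2$, and let $W$ be an independent sample of $N\ge7$ examples of length at most $n$.*

1. *Every consistent machine that identifies $\mathcal C^k$ has memory at least $N$ at length $n$. If $k\ge3$, this holds without consistency.*
2. *The positive sample complexity of $\mathcal C^k$ at length $n$ exceeds $N/4$.*

*Proof.* For 1, present each subset of $W$ in a fixed order. Suppose that two subsets $S$ and $S'$ lead to the same state, with $w\in S-S'$. Continue both inputs by the same text for $L(P_w)$. The input that begins with $S'$ is a text for $L(P_w)$. So on both inputs, the guesses converge to $L(P_w)$.

This violates consistency on the input that begins with $S$. If $k\ge3$, it also violates identification, because that input is a text for $L(P_w\cup\{w\})\in\mathcal C^k$. Hence $2^N$ distinct states are reached, and one of them has length at least $N$.

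For 2, choose $w\in W$ uniformly, and take $L(P_w)$ as the target. Let $\mu^+$ be uniform on $W-\{w\}$, and concentrate $\mu^-$ on $w$. Given at most $N/4$ draws and the random choices of the rule, $w$ is uniform on at least $3N/4$ unseen members of $W$. A successful output omits $w$, and omits at most $1+(N-1)/4$ members of $W$ in all. So the probability of success is at most $(N+3)/(3N)<1/2$. □

We need a large independent sample in a system where chains are short and $\rho(p)$ is small. The next definition arranges this.

**Definition 4** A *colored tree* consists of the following data.

1. A finite rooted tree whose leaves all have depth $d$. Its set of leaves is $X$, and $X_z$ is the set of leaves at or below a node $z$.
2. A color $\chi(u,v)\in\{0,1\}$ for each ordered pair of distinct leaves. We put $A_v^c=\{u\ne v\mid\chi(u,v)=c\}$.
3. For each node $z$, a family of at most $\beta$ subsets of $X_z$, called the *cells* of $z$. The only cell of a leaf $v$ is $\{v\}$.

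Whenever $z'$ is a child of $z$, $v\in X_{z'}$ and $c\in\{0,1\}$, we require that $(X_z-X_{z'})-A_v^c$ be a union of cells of $z$.

**Definition 5** A *ladder* of length $r$ is a sequence of distinct nodes $z_1,\dots,z_r$ of equal depth, together with leaves $u_i,v_i\in X_{z_i}$, such that $\chi(u_j,v_i)$ has the same value for all $j<i$. We write $\lambda$ for the greatest length of a ladder.

A *generator at $z$* is a set $(X_z\cup A_v^c)-Z$, where $v\in X_z$, $c\in\{0,1\}$ and $Z$ is a cell of $z$. Let $\mathcal K$ be the family of all intersections of generators, including $X$ as the empty intersection. Each $A_v^c$ is a generator at the leaf $v$, and
$$A_v^0\cup A_v^1=X-\{v\}.\tag{1}$$

A node $z$ is *active* for $Y\subseteq X$ if $Y$ meets $X_z$ and $Y\subseteq X_z\cup A_v^c$ for some $v\in X_z$ and some $c$. For $Y\in\mathcal K$, define
$$\rho_0(Y)=\{\,Y-Z\mid Z\text{ is a cell of a node active for }Y,\ Z\cap Y\ne\emptyset\,\}.$$
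Each member of $\rho_0(Y)$ is the intersection of $Y$ with a generator, so it belongs to $\mathcal K$.

**Lemma 6** *Let $H=2\beta\lambda(d+1)$.*

1. *If $Y'\subsetneq Y$ are in $\mathcal K$, then $Y'$ is included in a member of $\rho_0(Y)$.*
2. *Every $\rho_0(Y)$ has at most $H$ members, and every chain in $\mathcal K$ has at most $H+1$ members.*

*Proof.* By Definition 4, passing from $X_z\cup A_v^c$ to $X_{z'}\cup A_v^c$, where $z'$ is the child toward $v$, amounts to deleting cells of $z$. By induction from the root, $X_z\cup A_v^c$ is therefore an intersection of generators at proper ancestors of $z$.

For 1, some generator $(X_z\cup A_v^c)-Z$ includes $Y'$ but not $Y$. Choose one for which $z$ has least depth. The generators whose intersection is $X_z\cup A_v^c$ include $Y'$. By the choice of $z$, they also include $Y$. Thus $Y\subseteq X_z\cup A_v^c$, and so $Z$ meets $Y$. Hence $z$ is active for $Y$, and $Y'\subseteq Y-Z\in\rho_0(Y)$.

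For 2, we use the following claim.

*Claim.* At most $2\lambda(d+1)$ nodes are active for some member of a given chain.

For each such node $z$, choose a member $Y$ of the chain for which it is active, witnesses $v$ and $c$, and a leaf $u\in Y\cap X_z$. Take the nodes with a given depth and a given $c$, and number them so that $Y_1\subseteq Y_2\subseteq\cdots$. For $j<i$, we have $u_j\in Y_i-X_{z_i}\subseteq A_{v_i}^c$. So these nodes form a ladder, which proves the claim.

Applied to a chain with one member, the claim gives $|\rho_0(Y)|\le H$. Now let $Y_0\subsetneq\dots\subsetneq Y_s$ be a chain. By part 1, for each $i\ge1$, some cell of a node active for $Y_i$ meets $Y_i$ and misses $Y_{i-1}$. These $s$ cells are distinct, so $s\le H$. □

Now take colored trees $T_m$, for $m\ge m_0$, with $\beta,\lambda,d\le2^{O(m)}$. Let $X^{(m)}$ be the set of leaves of $T_m$, and $\mathcal K_m$ its family of sets. By Lemma 6, every member of $\mathcal K_m$ is reached from $X^{(m)}$ in at most $H$ steps of $\rho_0$. So the members can be given unique names of length $2^{O(m)}$.

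**Condition 2** For some such naming, one can compute the name of $X^{(m)}$, decide inclusion in $\mathcal K_m$, and list $\rho_0(Y)$, all in time $2^{O(m)}$.

**Lemma 7** *Let $k\ge2$, and let the trees $T_m$ satisfy Condition 2. Then there is a $k$-compact lg-system that has, for every $m\ge m_0$, an independent sample of $|X^{(m)}|$ examples of length $2^{O(m)}$.*

*Proof.* Let $D_0$ consist of symbols $t_m$ and of pairs $(m,Y)$ with $\emptyset\ne Y\in\mathcal K_m$. Its order is generated by
$$t_{m+1}<t_m,\qquad (m,X^{(m)})<t_m,\qquad (m,Y)\le(m,Y')\ \text{ for }Y\subseteq Y'.$$
The greatest element is $t_{m_0}$. To obtain $D$, add $k+1$ new minimal elements $\langle e,0\rangle,\dots,\langle e,k\rangle$ for every $e\in D_0$. For $e'\in D_0$, put $\langle e,i\rangle\le e'$ exactly when $e\le e'$. These new elements are the examples. Pad every description of index $m$ to a length between $2^m$ and $2^{O(m)}$. By Condition 2, $\le$ is decidable in polynomial time.

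*Size.* Put $size(t_m)=2^m$ and $size(\langle e,i\rangle)=size(e)+1$. Let $size(m,Y)$ be $2^m$ plus the number of members of a longest chain from $Y$ to $X^{(m)}$ in $\mathcal K_m$. This function is computable and increases strictly under refinement. By Lemma 6, it lies between $2^m$ and $2^{O(m)}$.

*Refinement.* Let $\rho(e)$ contain all $\langle e,i\rangle$. In addition, let $\rho(t_m)$ contain $t_{m+1}$ and $(m,X^{(m)})$, and let $\rho(m,Y)$ contain $(m,Y')$ for each nonempty $Y'\in\rho_0(Y)$. This operator is complete by Lemma 6 and efficient by Condition 2. Iterating it from the top enumerates $D$.

*Least generalizations.* Every finite nonempty subset of $D_0$ has a least upper bound. For pairs with a common index $m$, this holds because $\mathcal K_m$ is closed under intersection. In all other cases, the bound is $t_m$ for the least index $m$ that occurs. Hence every nonempty sample has a least generalization. To compute it, descend from the top along $\rho$ for as long as the sample remains covered. The bound on size makes the number of steps polynomial.

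*Compactness.* Suppose that $q_1,\dots,q_k$ cover $L(e)$, where $e\in D_0$. Some $q_j$ covers two of the $k+1$ examples $\langle e,i\rangle$. Then $q_j\in D_0$ and $e\le q_j$. For an example in place of $e$, Condition 1 is immediate.

*Independence.* For $u\in X^{(m)}$, let $Y_u$ be the least member of $\mathcal K_m$ that contains $u$, and put $\bar u=\langle(m,Y_u),0\rangle$. Then $\bar u\le(m,Y)$ if and only if $u\in Y$. Let $P_v$ consist of the pairs $(m,A_v^c)$ with $A_v^c\ne\emptyset$. By (1), $P_v$ covers $\bar u$ if and only if $u\ne v$. So the examples $\bar u$ are distinct and form an independent sample. □

## 5 An efficient system that needs superpolynomial memory

We use the following consequence of Li's explicit two-source extractor, taken with error $1/4$.

**Lemma 8 (Li [Li23, Theorem 1.6])** *There are an integer $\gamma$ and a polynomial time computable family of functions $f_m:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ with the following property. For all large $m$, $f_m$ is not constant on any product $V\times V'$ with $|V|,|V'|\ge m^\gamma$.*

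Our coloring is a lexicographic power of $f_m$. Such products are a classical device in Ramsey theory [Abb72].

**Theorem 9** *For every $k\ge2$, there is a $k$-compact lg-system $\mathcal C$ such that the following quantities are at least $n^{\Omega(\log n/\log\log n)}$ at length $n$:*

1. *the memory of every consistent machine that identifies $\mathcal C^k$;*
2. *if $k\ge3$, the memory of every machine that identifies $\mathcal C^k$;*
3. *the positive sample complexity of $\mathcal C^k$.*

*Proof.* Let $m$ be large, and put $d=\lfloor m/\log m\rfloor$. The nodes of $T_m$ are the sequences of at most $d$ letters from the alphabet $\{0,1\}^m$. Suppose that two leaves $u$ and $v$ first differ at a position where $u$ has the letter $a$ and $v$ has $a'$. Then put $\chi(u,v)=f_m(a,a')$. The cells of an inner node are the sets $X_{z'}$ of its children $z'$. This is a colored tree with $\beta=2^m$.

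*Claim 1.* $\lambda\le(2m^\gamma)^d=2^{O(m)}$.

Fix a ladder of color $c$, and a node $y$ of smaller depth than its nodes. List the children $ya$ whose subtrees contain some $z_i$, in the order of the least such $i$. If $ya$ precedes $ya'$, the ladder condition for these two least indices gives $f_m(a,a')=c$. If there were $2m^\gamma$ such children, the first $m^\gamma$ and the next $m^\gamma$ would contradict Lemma 8. So the tree spanned by the ladder has fewer than $2m^\gamma$ children at each node. This proves the claim.

*Claim 2.* Condition 2 holds.

Name $Y\in\mathcal K_m$ by the sorted list of the highest nodes $z$ with $X_z\cap Y=\emptyset$. By Lemma 6, $Y$ arises by deleting the leaves of at most $H=2^{O(m)}$ subtrees. Each listed node has the root of one of these subtrees at or below it. Since the listed nodes are incomparable, there are at most $H$ of them.

The set $X_z$ meets $Y$ exactly when no prefix of $z$ is listed. We have $Y\subseteq Y'$ exactly when $X_z\cap Y=\emptyset$ for every $z$ listed for $Y'$. To delete a subtree that meets $Y$, add its root to the list and remove the proper descendants of that root. Then repeatedly replace any complete set of siblings by their parent.

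It remains to find the active nodes. A node $z=a_1\cdots a_j$ is active exactly when $X_z$ meets $Y$ and, for some $c$,
$$f_m(a,a_i)=c\quad\text{whenever } i\le j,\ a\ne a_i \text{ and } X_{a_1\cdots a_{i-1}a}\text{ meets }Y .$$
This can be tested in time $2^{O(m)}$. The parent of an active node is active, and there are at most $H$ active nodes. So a search from the root finds them all in time $2^{O(m)}$. This proves the claim.

Lemma 7 now gives independent samples of $2^{md}$ examples of length at most $2^{Cm}$, for some constant $C$. Take $m=\lfloor(\log n)/C\rfloor$. Then $2^{md}=n^{\Omega(\log n/\log\log n)}$, and Lemma 5 gives all three bounds. □

## 6 The optimal exponent relative to an oracle

The algorithms behind Lemma 1 and Section 3 use a system only through $\le$, $\rho$ and $\mathrm{lg}$. Their bounds therefore remain valid when these operations are supplied by an oracle. We show that in this setting, the exponent $O(\log n)$ cannot be lowered.

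In Section 5, a ladder could branch into $m^{O(1)}$ children at every level, and this cost the factor $\log\log n$. We now use a binary tree and let each of two leaves select, by a hash value, one bit attached to the other. A large branching of a ladder then restricts its hash values, which can happen at only $O(m)$ levels.

Put $M=m^2$, $X=\{0,1\}^M$, $Q=2^m$, $[Q]=\{1,\dots,Q\}$ and $\ell=2M+2$. The next lemma combines two standard random constructions, a Ramsey matrix as in [Erd47] and a list-recoverable code.

**Lemma 10** *For all large $m$, there are maps $f:X\times[Q]\to\{0,1\}$ and $a_1,\dots,a_M:X\to[Q]$ with the following properties.*

1. *The map $f$ is not constant on any product of two sets of size $\ell$.*
2. *If $W\subseteq X$ and $|W|\ge8\ell$, then fewer than $4m$ indices $j$ satisfy $|a_j(W)|\le2\ell$.*

*Proof.* Choose all values independently and uniformly. Property 1 fails with probability at most $2\cdot2^{2M\ell}\cdot2^{-\ell^2}=2^{1-2\ell}$.

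For Property 2, it suffices to consider $|W|=8\ell$. For large $m$, we have $2\ell\le Q^{1/4}$. So for fixed $W$ and $j$,
$$\Pr\bigl[\,|a_j(W)|\le2\ell\,\bigr]\le Q^{2\ell}(2\ell/Q)^{8\ell}\le Q^{-4\ell}.$$
Summing over $W$ and over sets of $4m$ indices bounds the probability of failure by
$$2^{8\ell M}\cdot2^M\cdot Q^{-16\ell m}=2^{M-8\ell M}.$$
The two bounds sum to less than 1. □

Let $T_m$ be the binary tree of prefixes of members of $X$. If $u$ and $v$ first differ in bit $j$, put
$$\chi(u,v)=f(u,a_j(v))\oplus f(v,a_j(u)).$$
The cells of a node $z$ of depth $j-1$ are the sets
$$\{u\in X_{z'}\mid a_j(u)=a,\ f(u,a')=s\},$$
where $z'$ is a child of $z$, $a,a'\in[Q]$ and $s\in\{0,1\}$.

Fix $v$ below one child of $z$. For $u$ below the other child, $\chi(u,v)$ depends only on $a_j(u)$ and $f(u,a_j(v))$. So $T_m$ is a colored tree with $\beta=4Q^2$ and $d=M$.

**Lemma 11** *The ladders of $T_m$ have length at most $2^{O(m)}$.*

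*Proof.* Put $\theta=\ell Q$.

*Claim.* Let $V$ and $V'$ be sets of leaves below different children of a node of depth $j-1$. If $\chi$ is constant on $V\times V'$ and $|V|\ge\theta$, then $|a_j(V')|\le2\ell$.

Some $\ell$ members of $V$ have the same value of $a_j$. For each $a'\in a_j(V')$, the function $f(\cdot,a')$ is constant on these members. If there were more than $2\ell$ values $a'$, then $\ell$ of them would give the same constant. This contradicts Property 1 and proves the claim. Since $\chi$ is symmetric, the claim also applies when $\chi$ is constant on $V'\times V$.

Suppose that a ladder has length $r\ge4^{8m}(2\theta M+8\ell)$. We walk down from the root, keeping a set $I$ of indices whose nodes $z_i$ lie in the current subtree. Initially $I=\{1,\dots,r\}$.

While $|I|\ge2$, the current node is a proper ancestor of all these $z_i$. Let its depth be $j-1$. Split $I$ according to the two children into $I'$ and $I''$, with $|I'|\ge|I''|$, and move to the child that belongs to $I'$. There are two kinds of step.

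- A *small step* is taken if $|I''|<2\theta$. We replace $I$ by $I'$.
- A *large step* is taken otherwise. Let $i^*$ be the $\theta$-th smallest member of $I''$. We replace $I$ by the larger of the sets $\{i\in I'\mid i>i^*\}$ and $\{i\in I'\mid i<i^*\}$. This keeps at least a quarter of $I$.

Consider a large step. If the first set is kept, its indices all follow the first $\theta$ members of $I''$. The ladder condition and the claim then show that the leaves $v_i$ with $i$ in the new set $I$ have at most $2\ell$ values of $a_j$. If the second set is kept, its indices all precede the last $\theta$ members of $I''$, and the same conclusion holds for the leaves $u_i$.

As long as at most $8m$ large steps have been taken, we have
$$|I|\ge r/4^{8m}-2\theta M\ge8\ell,$$
so the walk can continue. The tree is finite, and hence the walk does take $8m$ large steps. Stop after the last of them.

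At least $4m$ of these steps constrain the same kind of leaf, either the $u_i$ or the $v_i$, and they do so for distinct $j$. The leaves of that kind with index in the final set $I$ are distinct, and there are at least $8\ell$ of them. This contradicts Property 2. Hence $\lambda<4^{8m}(2\theta M+8\ell)=2^{O(m)}$. □

**Theorem 12** *For every $k\ge2$, there is an oracle relative to which some $k$-compact lg-system satisfies all three lower bounds of Theorem 9 with $n^{\Omega(\log n)}$ in place of $n^{\Omega(\log n/\log\log n)}$.*

*Proof.* By Lemma 11, the trees $T_m$ have $\beta,\lambda,d\le2^{O(m)}$. Let the oracle perform the three operations of Condition 2, whose inputs and outputs have length $2^{O(m)}$. Lemma 7 holds relative to this oracle. It gives independent samples of $2^{m^2}$ examples of length at most $2^{Cm}$, for some constant $C$. Take $m=\lfloor(\log n)/C\rfloor$ and apply Lemma 5. □

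We finally compare the bounds. For fixed $k\ge2$, the worst-case memory for consistent inference of $\mathcal C^k$, over $k$-compact lg-systems given by oracles, is $n^{\Theta(\log n)}$. So no improvement of the $k$-mmg method that treats the basic operations as subroutines can beat Corollary 4 by more than a constant factor in the exponent. Without oracles, Theorem 9 and Corollary 4 determine the exponent up to a factor $O(\log\log n)$. Whether that factor can be removed remains open.
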